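\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{A sharp threshold for robust BIBO stability\\ of neutral systems with variable delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a BIBO-stable neutral system, with an input in every state equation, stays BIBO-stable under all sufficiently small independent variations of its delays. For each bound $d\in(0,1)$ on the rate of the neutral delays we give a number $\beta(d)$, determined by the neutral coefficients, such that stability persists if $\beta(d)<1$ and is destroyed by some arbitrarily small variations if $\beta(d)>1$. It is obtained by optimizing over Krasovskii functionals of all degrees $p$, and every $p\in[2,\infty]$ is needed for some system. When the rate is unrestricted, or $d$ is close enough to $1$, the critical case is settled too, and the condition is necessary and sufficient.
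\end{abstract}

\section{Introduction and notation}

A delay that is modelled as constant is rarely exactly so, and one would like stability to survive small movements of the delays. For neutral systems this is a delicate requirement. When the perturbed delays are again constant it is governed by the Hale--Silkowski criterion (see \cite[Chap.~9]{HVL}, and \cite{CGM} for distributed delays), which was extended to switching coefficients in \cite{CMS}. When several neutral delays vary in time, the general results known to us are sufficient conditions. Some are matrix inequalities involving a bound $d<1$ on the derivative of the delays, as in \cite{F08} (see \cite{Car} for constant delays). Others need no such bound but require small neutral coefficients, as do the scalar tests of \cite{BB}.

The result of Bonnet and Partington \cite[Theorem~3.2]{BP} is of the second kind. They assume that the neutral coefficients $A_{-1},\dots,A_{-L}$ satisfy
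\begin{equation}
\sum_{\ell=1}^L\|A_{-\ell}\|<1, \tag{H}
\end{equation}
and their test for BIBO stability is $M^d_\infty(\sum_j\mu_j\|A_j\|+2\sum_\ell\|A_{-\ell}\|)<1$. Here $\mu_j$ bounds the variation of the $j$th retarded delay, and $M^d_\infty\ge1$ is the nominal gain from the input to the derivative of the state. The last sum must therefore be less than $1/2$, however little the delays vary. We determine how far this restriction can be relaxed.

Suppose that the nominal system is BIBO-stable, that the input enters every state equation, and that the neutral delays vary independently at rates at most $d$. If the $A_{-\ell}$ have no nontrivial common invariant subspace, the decisive quantity is
\begin{equation}\label{eq:irr}
\beta(d)=\inf_{1\le p\le\infty}(1-d)^{-1/p}\rho_p ,
\end{equation}
where $\rho_p$ is the best contraction factor that a Krasovskii functional of degree $p$ certifies for the difference operator. In general there is one exponent for each diagonal block, and the exponents may not increase along the cascade. Small variations preserve stability if $\beta(d)<1$, and arbitrarily small ones can destroy it if $\beta(d)>1$. For $d>1-1/L$, and for the unrestricted delays of \cite{BP}, the condition $\rho_\infty<1$ is necessary and sufficient. In particular (H) alone is enough. For $d\le1-1/L$ we leave the case $\beta(d)=1$ undecided.

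Intermediate exponents appear because a bounded state may have an unbounded derivative. The neutral terms can concentrate the derivative into tall narrow pulses, while a growing delay widens a pulse by the factor $(1-d)^{-1}$. The exponent $1/p$ is the rate of exchange between height and width.

The closest earlier work is that of Coron and Nguyen \cite{CN} on quasilinear hyperbolic systems. They proved that a scaled $p$-norm of the boundary matrix, which is a special case of $\rho_p$, gives a sufficient condition for stability in $W^{2,p}$. They also showed that the $H^2$ condition of \cite{CBA} is not sufficient in $C^1$. We owe to them the idea that variable delays separate signal paths which would otherwise cancel. In their work the exponent is fixed by the choice of norm, whereas here the norm is always the supremum norm and the system selects the exponent.

Section~\ref{sec:class} describes the systems and defines $\beta(d)$. Sufficiency is proved in Section~\ref{sec:stab}. The main work, the construction of destabilizing delays, is in Section~\ref{sec:destab}. In Section~\ref{sec:ex} we compute $\beta(d)$ for three families, one of which shows that the constant in (H) is optimal even for arbitrarily slow variations.

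\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|$ for the operator norm, and $e_1,\dots,e_n$ for the standard basis of $\CC^n$. For a Borel function $f$,
\[
\|f\|_\infty=\sup_t|f(t)|,\qquad \|f\|_*=\sup_t\int_t^{t+1}|f(s)|\,ds .
\]
The letter $K$ denotes constants which may change from line to line. For a word $\omega=\ell_1\dots\ell_m$ in the letters $1,\dots,L$, of length $|\omega|=m\ge0$, we put $C_\omega=C_{\ell_1}\cdots C_{\ell_m}$ for matrices, $g_\omega=g_{\ell_m}\circ\dots\circ g_{\ell_1}$ for maps, and $H_\omega=H_{\ell_1}+\dots+H_{\ell_m}$ for delays. By aligning the arguments of one matrix entry, we see that any finite family of $n\times n$ matrices satisfies
\begin{equation}\label{eq:align}
\sum_i\|M_i\|\le n^2\max_k\max_{|\alpha_i|\le1}\Big|\sum_i\alpha_iM_ie_k\Big| .
\end{equation}

\section{The class of systems studied}\label{sec:class}

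As in \cite{BP}, the system is
\begin{equation}\label{eq:sys}
\dot x(t)+\sum_{\ell=1}^LA_{-\ell}\dot x(t-\gamma_\ell(t))
=Ax(t)+\sum_{j=1}^JA_jx(t-\tau_j(t))+\int_0^{\delta(t)}h(s)x(t-s)\,ds+w(t),
\end{equation}
where $x(t),w(t)\in\CC^n$ vanish for $t<0$ and $h$ is a locally bounded Borel function. BIBO stability always refers to the map $w\mapsto x$. Our positive results cover the delayed inputs of \cite{BP} on taking $w(t)=Bu(t)+\sum_kB_ku(t-\sigma_k(t))$. With $C_\ell=-A_{-\ell}$ and $g_\ell(t)=t-\gamma_\ell(t)$ we abbreviate \eqref{eq:sys} to
\[
\dot x=\cN\dot x+\cR x+w,\qquad \cN y=\sum_{\ell=1}^LC_\ell\,y\circ g_\ell .
\]
The \emph{nominal system} has constant delays $H_\ell>0$, $h_j\ge0$ and $D\ge0$, and its operators are $\cN_0$ and $\cR_0$. The following is assumed from now on.

\medskip
\noindent{\bf Hypothesis (N):} the nominal system has a finite gain $M_\infty$ from $\|w\|_\infty$ to $\|x\|_\infty$.
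\medskip

A perturbation has \emph{size} $\eta$ if all the delays are nonnegative Borel functions within $\eta$ of their nominal values. They are extended as constants to $t<0$. We put $H_*=\frac12\min H_\ell$ and $H^*=2\max H_\ell$, and always take $\eta\le H_*$, so that $H_*\le\gamma_\ell\le H^*$. Inputs are bounded Borel functions. A solution is the integral of a locally bounded Borel function $\dot x$ satisfying \eqref{eq:sys} at every $t$. Since $(I-\cN)^{-1}=\sum_m\cN^m$ is a finite sum on bounded intervals, Picard iteration gives existence and uniqueness, and $w\mapsto x(t)$ is a bounded operator for each $t$.

Let $0<d<1$, and write $b=1-d$ throughout. A perturbation has \emph{rate} $d$ if $\gamma_\ell(t)-\gamma_\ell(t')\le d(t-t')$ for all $t>t'$ and all $\ell$. In that case
\begin{equation}\label{eq:change}
\int f\circ g_\ell\le b^{-1}\int f\qquad(f\ge0).
\end{equation}

For $1\le p<\infty$ let $\Phi_p$ be the cone of continuous functions $\phi\ge0$ on $\CC^n$ with $\phi(z\xi)=|z|^p\phi(\xi)$ for $z\in\CC$. We define $\rho_p=\rho_p(C)$ as the infimum of those $r>0$ for which there are $\phi_1,\dots,\phi_L\in\Phi_p$, vanishing only at $0$, whose sum $\phi$ satisfies
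\begin{equation}\label{eq:kras}
\phi\Big(\sum_{\ell=1}^LC_\ell\xi_\ell\Big)\le r^p\sum_{\ell=1}^L\phi_\ell(\xi_\ell)\qquad(\xi_1,\dots,\xi_L\in\CC^n).
\end{equation}
This inequality belongs to the Krasovskii functional $\sum_\ell\int_{g_\ell(t)}^t\phi_\ell(y(s))\,ds$ for the equation $y=\cN y$. For quadratic forms it is the usual matrix inequality. We also put
\[
\rho_\infty=\lim_{m\to\infty}\Big(\sum_{|\omega|=m}\|C_\omega\|\Big)^{1/m},
\]
which is the $1$-norm joint spectral radius \cite{Jia}. By submultiplicativity the limit is an infimum, so (H) implies $\rho_\infty<1$.

Finally, consider any basis in which all the $C_\ell$ are block lower triangular, and let $C^{(1)},\dots,C^{(q)}$ be the families of diagonal blocks ($q=1$ is allowed). Thus earlier blocks drive later ones. We define
\begin{equation}\label{eq:beta}
\beta(d)=\inf\ \max_{1\le i\le q}\ (1-d)^{-1/p_i}\rho_{p_i}(C^{(i)}),
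\end{equation}
the infimum being over all such forms and all exponents $\infty\ge p_1\ge\dots\ge p_q\ge1$. For an irreducible family this is \eqref{eq:irr}.

\begin{proposition}\label{prop:elem}
1) $\rho_p$ is at least $L^{-1/p}\rho_\infty$, and at least the spectral radius of $\sum_\ell C_\ell$.

\noindent 2) $\rho_p(C)\ge\max_i\rho_p(C^{(i)})$, with equality for $p=\infty$.

\noindent 3) $\beta(d)\le\rho_\infty$, with equality for $d\ge1-1/L$.
\end{proposition}

\begin{proof}
1) The case $p=\infty$ is clear. Iterating \eqref{eq:kras} and using $\phi_\ell\le\phi$ gives $\phi(\sum_{|\omega|=m}C_\omega\xi_\omega)\le r^{pm}\sum\phi(\xi_\omega)$. By \eqref{eq:align}, $\sum_{|\omega|=m}\|C_\omega\|\le Kr^mL^{m/p}$. For the second bound, take every $\xi_\ell$ equal to one eigenvector of $\sum C_\ell$.

2) Inequality \eqref{eq:kras} passes to an invariant subspace by restriction, and to a quotient by minimizing each $\phi_\ell$ over cosets. For $p=\infty$ the inequality is clear. Its converse holds because a block of a product of $m$ triangular factors is a sum of at most $K(m+1)^{q-1}$ products, each with fewer than $q$ off-diagonal factors.

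3) Take $q=1$ and $p_1=\infty$ for the upper bound. If $b\le1/L$, use 1) on each block and then 2).
\end{proof}

\section{Stability analysis}\label{sec:stab}

\begin{theorem}\label{thm:suff}
Assume (N).

\noindent 1) If $\beta(d)<1$, there are $\eta>0$ and $M$ such that $\|x\|_\infty\le M\|w\|_\infty$ for every perturbation of size $\eta$ and rate $d$.

\noindent 2) If $\rho_\infty<1$, and in particular under (H), the same holds with no restriction on the rate.
\end{theorem}

\begin{proof}
We first find $K$ and $r<1$ such that
\begin{equation}\label{eq:decay}
\|\cN^mv\|_*\le Kr^m\|v\|_\infty\qquad(m\ge0)
\end{equation}
for all the perturbations concerned, including $\cN_0$. In case 2) this follows from $\cN^mv=\sum_{|\omega|=m}C_\omega\,v\circ g_\omega$.

In case 1), choose a triangular form and exponents with $\rho_{p_i}(C^{(i)})<r_0b^{1/p_i}$ for all $i$, where $r_0<1$. Fix $t$ and $m$, and give $U=[t-mH^*,t+1]$ its normalized Lebesgue measure. Consider $\cN_Uy=\cN(1_Uy)|_U$ on $\bigoplus_iL_{p_i}(U)$. If $p_i<\infty$, then \eqref{eq:kras} and \eqref{eq:change} show that the $i$th diagonal block multiplies $\int_U\phi(y)$ by at most $r_0^{p_i}$. Its $k$th power therefore has norm at most $Kr_0^k$, and the same bound holds by definition if $p_i=\infty$. The off-diagonal blocks are bounded independently of $U$, by \eqref{eq:change} and because $L_{p_j}(U)$ embeds contractively in $L_{p_i}(U)$ for $j<i$. Expanding the triangular product gives $\|\cN_U^m\|\le K(m+1)^{q-1}r_0^m$. Since $\cN^mv=\cN_U^mv$ on $[t,t+1]$ and $|U|\le K(m+1)$, we obtain \eqref{eq:decay} for any $r\in(r_0,1)$.

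Now take all norms over $(-\infty,T]$; the constants will not depend on $T$. From $\dot x=\sum_m\cN^m(\cR x+w)$ we have $\|\dot x\|_*\le K(\|x\|_\infty+\|w\|_\infty)$. Put
\[
f=\dot x-(I-\cN_0)^{-1}\cR_0x=\sum_m\cN^mw+\sum_m(\cN^m\cR-\cN_0^m\cR_0)x .
\]
If $|\omega|=m$, then $|g_\omega(t)-(t-H_\omega)|\le m\eta$. So the arguments of $x$ in $\cN^m\cR x$ are within $(m+1)\eta$ of the corresponding ones in $\cN_0^m\cR_0x$, and the upper limit of the integral moves by at most $\eta$. The function $t\mapsto\int_{|s-t|\le(m+1)\eta,\ s\le T}|\dot x(s)|\,ds$ has $*$-norm at most $2(m+1)\eta\|\dot x\|_*$. Hence
\[
\|(\cN^m\cR-\cN_0^m\cR_0)x\|_*\le K_m\eta(\|\dot x\|_*+\|x\|_\infty).
\]
Using this for $m<k$ and \eqref{eq:decay} for $m\ge k$, we get
\begin{equation}\label{eq:small}
\|f\|_*\le K\|w\|_\infty+(Kr^k+K_k\eta)(\|x\|_\infty+\|w\|_\infty).
\end{equation}
Let $\dot z+z=f$ with $z(0)=0$, so that $\|z\|_\infty\le2\|f\|_*$. Then $x-z$ is the response of the nominal system to the input $\cR_0z+(I-\cN_0)z$, and (N) gives $\|x\|_\infty\le K\|f\|_*$. We combine this with \eqref{eq:small}, choosing first $k$ large and then $\eta$ small.
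\end{proof}

\begin{remark}
Under (H) the margin can be made explicit. Suppose that only the neutral delays vary, with $|\gamma_\ell-H_\ell|\le\eta_\ell\le H_*$. The function $c=\dot x-f$ is the nominal response to $\cR_0f$, and $f=\cN f+(\cN-\cN_0)c+w$, while $x$ is the nominal response to $(I-\cN_0)f$. So the system is BIBO-stable if
\[
M^d_\infty\|\cR_0\|\sum_\ell\eta_\ell\|A_{-\ell}\|<1-\sum_\ell\|A_{-\ell}\|,
\]
where $\|\cR_0\|$ is the gain of $\cR_0$ in the supremum norm.
\end{remark}

\section{Destabilization properties}\label{sec:destab}

We call the system \emph{$d$-robust} if, for some $\eta>0$, bounded inputs give bounded states whenever the $\gamma_\ell$ are $d$-Lipschitz with $|\gamma_\ell-H_\ell|\le\eta$ and the other delays are nominal. This is weaker than the conclusion of Theorem~\ref{thm:suff}. An increasing homeomorphism $G$ of a compact interval onto itself is \emph{admissible} if $G(t)-t$ is $d$-Lipschitz.

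The first step removes the retarded terms and the values of the $H_\ell$ from the problem. We store a signal in rapid oscillations of $\dot x$, which hardly move $x$, and then rectify it with one delay.

\begin{proposition}\label{prop:probe}
If the system is $d$-robust, there is a constant $K$ with the following property. Let $G_1,\dots,G_L$ be admissible maps of $[0,1]$, let $v:[0,1)\to\CC^n$ be Borel with $|v|\le1$, and let $m\ge0$. Let $E\subset[0,1)$ be a Borel set on which $v\circ G_\omega=0$ whenever $|\omega|>m$. Then
\[
Y=\sum_{|\omega|\le m}C_\omega\,v\circ G_\omega\qquad\hbox{satisfies}\qquad\int_E|C_\ell Y|\le K\quad(1\le\ell\le L).
\]
\end{proposition}

\begin{proof}
The gains of the perturbations in the definition have a common bound $M$. Otherwise, for each $k$, some perturbation and some input with $|w|\le1$ give $|x(T_k)|\ge k$ at some time $T_k$. Place translates of these delays, restricted to $[0,T_k]$, on widely separated intervals, and join them linearly with slopes at most $d$ in modulus. For the resulting perturbation the operators $w\mapsto x(t)$ are not uniformly bounded, as we see by applying one translated input at a time. The Banach--Steinhaus theorem then gives a bounded input with unbounded state.

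Fix a multiple $T\ge(m+1)H^*$ of $H_*$. Let $\epsilon\le\eta/2$ be small, with $H_*\in2\epsilon{\mathbb Z}$, and choose $H'_\ell\in2\epsilon{\mathbb Z}$ within $\epsilon$ of $H_\ell$. We write $t=(j+s)\epsilon$ with $j\in{\mathbb Z}$ and $0\le s<1$. For $0\le t<T$ put
\[
g_\ell(t)=(j+G_\ell(s))\epsilon-H'_\ell,\qquad w_0(t)=(-1)^jv(s).
\]
On $[0,T)$ the function $y=(I-\cN)^{-1}w_0$ is
\[
y(t)=(-1)^j\sum_{\omega:\ H'_\omega\le j\epsilon}C_\omega v(G_\omega(s)).
\]
The sum is bounded independently of $\epsilon$, and is the same for $j=2i$ and $j=2i+1$. Hence $x_0=\int_0^ty$ vanishes at the multiples of $2\epsilon$ and is $O(\epsilon)$ on $[0,T]$. Take $w=w_0-\cR_0x_0$ on $[0,T)$ and $w=0$ afterwards. Then $\dot x=y$ on $[0,T)$, and $|w|\le2$ if $\epsilon$ is small enough.

Fix $\ell_0$ and a real Borel function $\psi$, zero outside $E$, with $|\psi|\le d/2$. Define an admissible map $\Psi$ of $[T,T+H_*]$ by $(\Psi^{-1})'(t)=1+(-1)^j\psi(s)$. On this interval put $g_{\ell_0}=\Psi-H'_{\ell_0}$. In all other cases with $t\ge T$ put $g_\ell(t)=t-H'_\ell$. The delays are $d$-Lipschitz and within $2\epsilon$ of the $H_\ell$, so $|x|\le2M$.

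For $T\le t<T+H_*$ the points $g_\ell(t)$ lie in $[mH^*,T)$. The terms of $\cN\dot x$ with $\ell\ne\ell_0$ integrate to zero, and a change of variable in the remaining term gives
\[
H_*\int_EC_{\ell_0}Y\psi=\int_T^{T+H_*}\cN\dot x=x(T+H_*)-x(T)-\int_T^{T+H_*}\cR_0x .
\]
The right side has norm at most $4M+2MH_*\|\cR_0\|$. We finish by taking $\psi$ on $E$ to be $d/2$ times the sign of the real or imaginary part of each coordinate of $C_{\ell_0}Y$.
\end{proof}

\subsection{The special case of rapidly varying delays}

\begin{theorem}\label{thm:fast}
Assume (N), and let $1-1/L<d<1$. The following are equivalent:

\noindent 1) $\rho_\infty<1$;

\noindent 2) for some $\eta>0$, system \eqref{eq:sys} is BIBO-stable for every perturbation of size $\eta$;

\noindent 3) the system is $d$-robust.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:suff} we need only deduce 1) from 3). Since $Lb<1$, we can partition $V=[\frac13,\frac{1+d}3)$ into half-open intervals $E,V_1,\dots,V_L$ with $|V_\ell|=b|V|$ and $|E|>0$. Let $G_\ell$ fix $0$ and $1$, map $V$ affinely onto $V_\ell$, and be affine on each side of $V$. Its slopes on the two sides lie in $[1,1+d]$, so it is admissible.

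The sets $G_\omega(E)$ are pairwise disjoint. Put $v=\alpha_\omega e_k$ on $G_\omega(E)$ for $|\omega|\le m$, where $|\alpha_\omega|\le1$, and $v=0$ elsewhere. Proposition~\ref{prop:probe} and \eqref{eq:align} bound $\sum_{|\omega|\le m}\|C_\ell C_\omega\|$ independently of $m$. Thus $\sum_{|\omega|=m}\|C_\omega\|<1$ for some $m$, and $\rho_\infty<1$.
\end{proof}

\subsection{The general case}

\begin{theorem}\label{thm:main}
Let $0<d<1$ and $\beta(d)>1$. For every $\eta>0$ there are $d$-Lipschitz delays $\gamma_\ell$ with $|\gamma_\ell-H_\ell|\le\eta$, and a bounded input, for which the solution of \eqref{eq:sys} is unbounded. The other delays keep their nominal values.
\end{theorem}

When $Lb>1$ there is no longer room to give each word its own interval, so the paths must share intervals. We show that they can share them in any prescribed pattern, although the maps $g_\ell$ preserve the order of events (Propositions~\ref{prop:warp} and~\ref{prop:real}). We then extract the triangular form and the exponents from the resulting inequality (Propositions~\ref{prop:flag} and~\ref{prop:dual}).

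The proof of the first proposition adapts the coupling argument for the random transposition shuffle (see \cite{Ald}).

\begin{proposition}\label{prop:warp}
For $N\ge2$ and $\epsilon>0$ there is a sequence $\sigma_1,\dots,\sigma_Q$ of permutations of $\{1,\dots,N\}$ with the following property. For every permutation $\pi$ there is an admissible map $G$ of $[0,Q]$ for which all but at most $\epsilon Q$ of the cells $[j-1,j)$ are \emph{good}, meaning that $G$ translates the $j$th cell onto a cell $j'$ with $\sigma_{j'}=\pi\sigma_j$.
\end{proposition}

\begin{proof}
For a sequence $W$ let $e_W(\pi)$ be the least possible proportion of cells that are not good. Let $|\pi|$ be the least number of transpositions with product $\pi$; this is invariant under conjugation. Every $W$ satisfies $e_W(\pi)\le|\pi|$.

Suppose that $e_W(\pi)\le u|\pi|+u'$ for all $\pi$. Form $W'$ by concatenating, over all transpositions $\tau$, the segments $W,\tau W,W,\tau W,\dots$, each made of $2B$ copies. Given $\pi$, choose for each segment the $c\in\{0,1\}$ that minimizes $|\tau^c\pi|$. Send its $i$th copy $\tau^iW$ (counting from $0$) onto its $(i+c)$th copy, using an optimal map for $W$ and $\tau^{i+c}\pi\tau^i$. Good cells of that map are good for $W'$ and $\pi$, and $|\tau^{i+c}\pi\tau^i|=|\tau^c\pi|$.

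If $c=1$ we make an exception at the ends of the segment. With $k=\lceil1/d\rceil\le B$, map the first $k$ copies affinely onto the first $k+1$, and the last $k$ affinely onto the last $k-1$. The result is admissible, and the exception affects a proportion $k/B$ of the cells.

If $\pi$ is not the identity, some $\tau$ has $|\tau\pi|=|\pi|-1$. So the mean of $|\tau^c\pi|$ over the segments is at most $(1-N^{-3})|\pi|$, and
\[
e_{W'}(\pi)\le(1-N^{-3})u|\pi|+u'+k/B .
\]
Repeat this $j$ times, where $N(1-N^{-3})^j\le\epsilon/2$, with $B$ so large that $jk/B\le\epsilon/2$.
\end{proof}

The patterns are described as follows. A \emph{circuit} $\Gamma$ of depth $m\ge0$ consists of
\begin{itemize}
\item disjoint nonempty finite sets $X_0,\dots,X_m$, called layers;
\item injections $\pi_{\ell,k}$ from a subset of $X_k$ into $X_{k-1}$, for $1\le\ell\le L$ and $1\le k\le m$;
\item weights $\alpha:X_0\to\CC$ with $|\alpha|\le1$.
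\end{itemize}
It determines matrices
\[
R(i)=\alpha(i)I\quad(i\in X_0),\qquad R(i)=\sum_\ell C_\ell R(\pi_{\ell,k}i)\quad(i\in X_k,\ k\ge1),
\]
where undefined terms are omitted. Those with $i\in X_m$ are its \emph{outputs}. With $N_k=b^{-k}\#X_k$, we write

\medskip
\begin{tabular}{lll}
$a(\Gamma)$ &:& the mean of $\|R(i)\|$ over $i\in X_m$ (the gain in height)\\
$\mu(\Gamma)$ &:& the ratio $N_m/N_0$ (the gain in width)\\
$\nu(\Gamma)$ &:& the ratio $N_m/\max_kN_k$ (the share of the available width filled by the output).
\end{tabular}
\medskip

\begin{proposition}\label{prop:real}
If the system is $d$-robust, there is a constant $K$ such that $a(\Gamma)\nu(\Gamma)\le K(m+1)^2$ for every $m$ and every circuit of depth $m$.
\end{proposition}

\begin{proof}
Take the set of labels $X_0\cup\dots\cup X_m\cup\{*\}$ and identify it with $\{1,\dots,N\}$. Let $\tilde\pi_{\ell,k}$ be the permutation that exchanges $i$ with $\pi_{\ell,k}i$ wherever the latter is defined, and fixes all other labels. With $Z=\sum_jN_j$, define widths
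\[
\lambda_k(i)=\frac{b^{-\min(j,k)}}{2Z}\quad(i\in X_j),\qquad\lambda_k(*)=1-S_k,\qquad S_k=\sum_{i\ne*}\lambda_k(i).
\]
Then $\lambda_{k-1}$ is invariant under $\tilde\pi_{\ell,k}$, and $\lambda_{k-1}(i)/\lambda_k(i)\in\{b,1\}$ for $i\ne*$. Also $bS_k\le S_{k-1}\le S_k\le\frac12$, so this ratio lies in $[1,1+d]$ for $i=*$. Thus, for every label,
\begin{equation}\label{eq:slopes}
1-d\le\lambda_{k-1}(\tilde\pi_{\ell,k}i)/\lambda_k(i)\le1+d .
\end{equation}

Let $U_0,\dots,U_m$ be consecutive half-open intervals of length $u=d/(3m+3)$, starting at $1/3$. Take $\sigma_1,\dots,\sigma_Q$ from Proposition~\ref{prop:warp}, and divide each $U_k$ into $Q$ equal cells. Divide the $j$th cell of $U_k$ into pieces labelled $\sigma_j(1),\dots,\sigma_j(N)$, in that order, the piece labelled $i$ having relative length $\lambda_k(i)$.

For $k\ge1$ let $G_\ell$ map $U_k$ onto $U_{k-1}$ by a rescaled copy of the map that Proposition~\ref{prop:warp} gives for $\tilde\pi_{\ell,k}$. On each good cell, replace the translation by the map sending its pieces affinely, in order, onto those of the image cell. This sends label $i$ to label $\tilde\pi_{\ell,k}i$, with the slope in \eqref{eq:slopes}. On $U_0$ put $G_\ell(t)=t-u$. Extend $G_\ell$ affinely to the two remaining parts of $[0,1]$, each of length at least $1/3$, so as to fix $0$ and $1$. The maps $G_\ell$ are admissible.

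Fix a basis vector $e$. Put $v=\alpha(i)e$ on the pieces of $U_0$ labelled $i\in X_0$, and $v=0$ elsewhere. Words of length greater than $m$ send $U_m$ to the left of $U_0$, so Proposition~\ref{prop:probe} applies with $E=U_m$. We have $Y=v$ on $U_0$ and $Y=\sum_\ell C_\ell\,Y\circ G_\ell$ on $U_k$ for $k\ge1$.

Call a cell of $U_k$ \emph{exact} if $k=0$, or if it is good for every $\ell$ and its $L$ images are exact. By induction, on an exact cell of $U_k$ the function $Y$ equals $R(i)e$ on the piece labelled $i\in X_k$, and vanishes on the pieces with labels in $X_j$ for $j>k$. (If $\pi_{\ell,k}i$ is undefined, the $\ell$th term reads the piece labelled $i$ in $U_{k-1}$, where $Y=0$.) The proportion $\epsilon_k$ of inexact cells satisfies $\epsilon_0=0$ and $\epsilon_k\le L(\epsilon+\epsilon_{k-1})$. We choose $\epsilon$ so that $\epsilon_m\le\frac12$. Then
\[
\frac u2\,\frac{b^{-m}}{2Z}\sum_{i\in X_m}|C_\ell R(i)e|\le\int_{U_m}|C_\ell Y|\le K .
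\]
Summing over $e$ gives $b^{-m}\sum_{i\in X_m}\|C_\ell R(i)\|\le K(m+1)^2\max_kN_k$.

For $m\ge1$, apply this to $\Gamma$ with its last layer removed. Since the $\pi_{\ell,m}$ are injective,
\[
a(\Gamma)N_m\le b^{-m}\sum_\ell\sum_{i\in X_{m-1}}\|C_\ell R(i)\|\le Km^2\max_kN_k .
\]
The case $m=0$ is trivial.
\end{proof}

Circuits can be connected in series. Given $\Gamma$ and $\Gamma'$, let $\Gamma'\Gamma$ have the layers $X_k\times X'_0$ for $0\le k\le m$, followed by $X_m\times X'_k$ for $1\le k\le m'$. The injections act first on the first coordinate and then on the second, and the weights are $\alpha(i)\alpha'(j)$. The outputs are all the products $R'(j)R(i)$ of outputs, and
\begin{equation}\label{eq:series}
\mu(\Gamma'\Gamma)=\mu(\Gamma')\mu(\Gamma),\qquad
\nu(\Gamma'\Gamma)=\min\{\mu(\Gamma')\nu(\Gamma),\,\nu(\Gamma')\}\ge\nu(\Gamma')\nu(\Gamma).
\end{equation}

The choice of extremal circuits in the next proof is a form of P\'olya peaks \cite{DS}. It resembles the way in which a Boyd index produces copies of $\ell_p^n$ in a rearrangement-invariant space \cite[Section~2.b]{LT}.

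\begin{proposition}\label{prop:flag}
Suppose that $a(\Gamma)\nu(\Gamma)\le K$ for all circuits. Then there are a block lower triangular form and numbers $0\le\theta_1\le\dots\le\theta_q\le1$ such that, for each family $C^{(i)}$, the quantity $a(\Gamma)\mu(\Gamma)^{\theta_i}$ is bounded over all circuits.
\end{proposition}

\begin{proof}
Let $F\ne0$ be a space of row vectors with $FC_\ell\subset F$ for all $\ell$. Define $a_F$ in the same way as $a$, using the norm of $f\mapsto fR(i)$ on $F$, and put
\[
\theta=\theta(F)=\inf\{s\ge0:\ \sup_\Gamma a_F(\Gamma)\nu(\Gamma)^s<\infty\}\le1 .
\]
We claim that there are circuits $\Gamma_\epsilon$ with $a_F(\Gamma_\epsilon)>0$ such that
\begin{equation}\label{eq:peak}
\limsup_{\epsilon\to0}\frac{a_F(\Gamma\Gamma_\epsilon)}{a_F(\Gamma_\epsilon)}\le2\mu(\Gamma)^{-\theta}\qquad\hbox{for every circuit }\Gamma .
\end{equation}
If $\theta=0$, choose $\Gamma_\epsilon$ to attain at least half the supremum of $a_F\nu^\epsilon$, which is finite and positive. By \eqref{eq:series} the ratio in \eqref{eq:peak} is then at most $2\nu(\Gamma)^{-\epsilon}$.

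If $\theta>0$, take $\epsilon<\theta$ and $W(\nu)=\min(\nu^{\theta-\epsilon},B\nu^{\theta+\epsilon})$. By the definition of $\theta$, the supremum $S$ of $a_FW(\nu)$ is finite and tends to infinity with $B$. Choose $B$ so that $S\ge2K/\epsilon$, and let $\Gamma_\epsilon$ attain at least $S/2$. Since $a_FW(\nu)\le K/\nu$, we have $\nu(\Gamma_\epsilon)\le\epsilon$. For fixed $\Gamma$ and small $\epsilon$, \eqref{eq:series} now gives $\nu(\Gamma\Gamma_\epsilon)=\mu(\Gamma)\nu(\Gamma_\epsilon)$. The ratio in \eqref{eq:peak} is therefore at most
\[
\frac{2W(\nu(\Gamma_\epsilon))}{W(\mu(\Gamma)\nu(\Gamma_\epsilon))}\le2\max\{\mu(\Gamma)^{-\theta+\epsilon},\mu(\Gamma)^{-\theta-\epsilon}\},
\]
which proves the claim.

For $f\in F$ let $P_\epsilon(f)$ be the mean of $|fR|$ over the outputs $R$ of $\Gamma_\epsilon$, divided by $a_F(\Gamma_\epsilon)$. These seminorms satisfy $P_\epsilon(f)\le|f|$, and their sum over an orthonormal basis of $F$ is at least $1$. So a sequence of them, with $\epsilon\to0$, converges to a seminorm $P\ne0$. By \eqref{eq:peak}, every circuit satisfies
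\begin{equation}\label{eq:limit}
\frac1{\#X_m}\sum_{i\in X_m}P(fR(i))\le2\mu(\Gamma)^{-\theta}|f|\qquad(f\in F).
\end{equation}
The space $F'=\{f\in F:P(fC_\omega)=0\hbox{ for all }\omega\}$ is invariant and different from $F$. For a suitable finite set $\Omega$ of words, $\sum_{\omega\in\Omega}P(fC_\omega)$ is a norm on $F/F'$. Each $C_\omega$ is the output of a circuit $\Gamma^\omega$ with one point in each layer, and $\mu(\Gamma^\omega)\ge1$. Apply \eqref{eq:limit} to $\Gamma\Gamma^\omega$, and sum over $\omega\in\Omega$ and over a basis of $F$. This shows that $a(\Gamma)\mu(\Gamma)^\theta$ is bounded for the family induced on $F/F'$.

Start with the space of all row vectors and repeat, replacing $F$ by $F'$. We obtain invariant spaces $0=F_0\subset F_1\subset\dots\subset F_q$. In coordinates adapted to this chain the $C_\ell$ are block lower triangular, with $C^{(i)}$ acting on $F_i/F_{i-1}$. The numbers $\theta_i=\theta(F_i)$ are nondecreasing, because $a_F$ increases with $F$.
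\end{proof}

\begin{proposition}\label{prop:dual}
Let $0\le\theta\le1$ and $p=1/\theta$. If $a(\Gamma)\mu(\Gamma)^\theta$ is bounded over all circuits, then $\rho_p\le b^\theta$.
\end{proposition}

\begin{proof}
If $\theta=0$, let $X_k$ be the set of words of length $m-k$, and let $\pi_{\ell,k}$ append the letter $\ell$. The output is $\sum_{|\omega|=m}\alpha(\omega)C_\omega$, so \eqref{eq:align} gives $\rho_\infty\le1$.

Let $\theta>0$. Consider all operators
\[
(\cT y)(i)=\sum_\ell C_\ell\,y(\pi_\ell i)
\]
on $\ell_p(X;\CC^n)$, where $X$ is a finite set and each $\pi_\ell$ is an injection from a subset of $X$ into $X$. For every exponent their norms are at most $\Lambda=\max(1,\sum\|C_\ell\|)$. It suffices to prove that, for $m\ge1$,
\begin{equation}\label{eq:sandwich}
\rho_p^m\le\sup_\cT\|\cT^m\|_p\le K(m+1)b^{m\theta}.
\end{equation}

\emph{The upper bound.} Let $E_0,E\subset X$ be nonempty, and let $y$ be supported on $E_0$ with $|y|\le1$. Apply the hypothesis to the circuit whose layers are copies of $E_0,X,\dots,X,E$, with each coordinate of $y$ in turn as weight. Together with the bounds on $\ell_1$ and $\ell_\infty$, this gives
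\begin{equation}\label{eq:restricted}
\sum_{i\in E}|\cT^my(i)|\le\min\big\{Kb^{m\theta}(\#E_0)^\theta(\#E)^{1-\theta},\ \Lambda^m\#E_0,\ \Lambda^m\#E\big\}.
\end{equation}
If $\theta=1$, taking $E_0$ to be a single point proves the bound. Otherwise we use the usual dyadic decomposition of interpolation theory. Order the entries of an arbitrary $y$ by decreasing norm, and let $y^{(j)}$ keep those with ranks in $[2^j,2^{j+1})$. The numbers $u_j=2^{j\theta}\|y^{(j)}\|_\infty$ satisfy $\|u\|_p\le2\|y\|_p$. Decompose $z\in\ell_{p'}$ likewise, where $1/p'=1-\theta$, and put $v_k=2^{k(1-\theta)}\|z^{(k)}\|_\infty$. By \eqref{eq:restricted},
\[
|\langle\cT^my^{(j)},z^{(k)}\rangle|\le u_jv_k\min\big\{Kb^{m\theta},\ \Lambda^m2^{-|j-k|\min(\theta,1-\theta)}\big\}.
\]
The sum of this minimum over $j-k\in{\mathbb Z}$ is at most $K(m+1)b^{m\theta}$. H\"older's inequality, for each value of $j-k$, completes the upper bound.

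\emph{The lower bound.} Let $0<r<\rho_p$. We find $\cT$ and $y\ne0$ with $\|\cT y-ry\|_p/\|y\|_p$ arbitrarily small. Since $\|\cT\|_p\le\Lambda$, this gives $\sup\|\cT^m\|_p\ge r^m$. By scaling we may take $r=1$.

Write $\xi=(\xi_1,\dots,\xi_L)$ and $\zeta=\sum C_\ell\xi_\ell$. On the unit sphere of $(\CC^n)^L$ the functions $\sum_\ell(\phi_\ell(\xi_\ell)-\phi_\ell(\zeta))$, with $\phi_\ell\in\Phi_p$, form a convex cone. None is strictly positive, since otherwise adding a small multiple of $|\cdot|^p$ to each $\phi_\ell$ would give $\rho_p\le1$. By the Hahn--Banach theorem there is a probability measure $P$ on the sphere with
\[
\int\phi(\xi_\ell)\,dP\le\int\phi(\zeta)\,dP\qquad(\phi\in\Phi_p,\ 1\le\ell\le L).
\]
In particular $\int|\zeta|^p\,dP>0$. Let $\tilde P$ be the image of $P\otimes|z|^{-p-2}dz$ under $(\xi,z)\mapsto z\xi$, where $dz$ is area measure on $\CC$. If $f\ge0$ is continuous with compact support in $\CC^n\setminus\{0\}$, then $\int f(z\,\cdot)|z|^{-p-2}dz\in\Phi_p$. Hence
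\begin{equation}\label{eq:marg}
\tilde P(\xi_\ell\in V)\le\tilde P(\zeta\in V)\qquad\hbox{for all Borel }V\subset\CC^n\setminus\{0\}.
\end{equation}

For $B>2$ choose a Borel map $Q:\CC^n\to\CC^n$ with finite range such that $|Qu-u|\le1$ for $1\le|u|\le B$ and $Qu=0$ otherwise. At the point $z\xi$, with $|\xi|=1$, the error $|Q\zeta-\sum C_\ell Q\xi_\ell|$ is zero for $|z|<1/\Lambda$, at most $1+\Lambda$ for $|z|\le B/\Lambda$, and always at most $(1+\Lambda)(B+1)$. Therefore, with $K$ independent of $B$,
\begin{equation}\label{eq:round}
\int\Big|Q\zeta-\sum_\ell C_\ell Q\xi_\ell\Big|^pd\tilde P\le K,\qquad
\int|Q\zeta|^p\,d\tilde P\ge2^{1-p}\pi\log(B/2)\int|\zeta|^p\,dP ,
\end{equation}
where the second bound comes from the region $2\le|\zeta|\le B$.

The tuple $(Q\xi_1,\dots,Q\xi_L,Q\zeta)$ takes finitely many nonzero values, each with finite mass. By \eqref{eq:marg}, for every $\ell$ and $u\ne0$, the total mass of the tuples with $\ell$th entry $u$ is at most that of the tuples with last entry $u$. These inequalities and nonnegativity define a rational polyhedral cone. So we may approximate the masses by rational ones in the same cone, and then clear denominators.

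Let $X$ list the tuples with these integer multiplicities, and let $y(i)$ be the last entry of $i$. The inequalities provide injections $\pi_\ell$, defined where the $\ell$th entry is nonzero, such that $y(\pi_\ell i)$ is the $\ell$th entry of $i$. Then $\|\cT y-y\|_p^p/\|y\|_p^p$ is as close as we wish to the ratio of the two $\tilde P$-integrals in \eqref{eq:round}, which tends to $0$ as $B\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the system is $d$-robust, and let $r>1$. Dividing the $C_\ell$ by $r$ divides $a(\Gamma)$ by $r^m$. So by Proposition~\ref{prop:real} the family $C/r$ satisfies the hypothesis of Proposition~\ref{prop:flag}. Applying Proposition~\ref{prop:dual} to each block, we obtain a triangular form and exponents $p_i=1/\theta_i$, with $p_1\ge\dots\ge p_q\ge1$, such that $b^{-1/p_i}\rho_{p_i}(C^{(i)})\le r$. Hence $\beta(d)\le r$ for every $r>1$, a contradiction.
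\end{proof}

\section{Examples}\label{sec:ex}

In the first two examples we take $\cR_0=-(I-\cN_0)$. The nominal transfer function is then $(s+1)^{-1}(I-\sum C_\ell e^{-sH_\ell})^{-1}$. So (N) holds, for all $H_\ell$, whenever $I-\sum z_\ell C_\ell$ is invertible for all $|z_\ell|\le1$, since the Taylor coefficients of the inverse are then absolutely summable.

\medskip
\noindent{\bf One delay for each coordinate.} Let $n=L$ and $C_\ell=Se_\ell e_\ell^T$, as for a network of transmission lines with scattering matrix $S$. Then
\[
\rho_p=\inf_\Delta\|\Delta S\Delta^{-1}\|_p ,
\]
where $\Delta$ runs over positive diagonal matrices and $\|\cdot\|_p$ is the operator norm on $\ell_p^n$. This is the quantity used in \cite{CN}. Indeed, given functions satisfying \eqref{eq:kras}, take $\Delta_{\ell\ell}^p=\min\{\phi_\ell(\xi):e_\ell^T\xi=1\}$. Conversely, given $\Delta$, take $\phi_\ell(\xi)=|e_\ell^T\Delta\xi|^p+\epsilon|\xi|^p$. For $p=\infty$ both sides equal the spectral radius of the matrix $(|S_{jk}|)$.

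If $S$ is invertible and has no zero entries, a nonzero common invariant subspace contains one column of $S$, and hence all of them. Thus
\[
\beta(d)=\inf_{p,\Delta}\,(1-d)^{-1/p}\|\Delta S\Delta^{-1}\|_p .
\]
Take $S_{jk}=c\exp(2\pi i(j-1)(k-1)/L)$ with $0<c<L^{-1/2}$. The Riesz--Thorin theorem and Proposition~\ref{prop:elem} give $\rho_p=cL^{1-1/p}$ for $p\ge2$, and $\rho_p\ge c\sqrt L$ for $p<2$. Therefore
\[
\beta(d)=c\min\big\{\sqrt{L/(1-d)},\,L\big\}.
\]
This is less than $\rho_\infty$ for $d<1-1/L$, so the number $1-1/L$ in Theorem~\ref{thm:fast} cannot be lowered.

\medskip
\noindent{\bf A cascade.} Fix $p\in[2,\infty]$ and $0<a<1$. Put $c=2^{1/p-1}a$ and
\[
C_1=\begin{pmatrix}c&0&0\\c&0&0\\0&0&a\end{pmatrix},\qquad
C_2=\begin{pmatrix}0&c&0\\0&-c&0\\1&0&0\end{pmatrix}.
\]
The first diagonal block is the previous example with $L=2$. It drives a scalar block, all of whose radii equal $a$. Any nontrivial invariant subspace other than $\CC e_3$ would be a complement of $\CC e_3$. There is none, because $C_2$ has rank $2$ while its diagonal blocks have ranks $1$ and $0$. By Proposition~\ref{prop:elem} only the displayed two-block form need be considered.

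Let $0<d<1/2$. For $p_1\ge2$ the two terms in \eqref{eq:beta} are $2c(2b)^{-1/p_1}$ and $ab^{-1/p_2}$. The first increases strictly with $p_1$, the second decreases strictly with $p_2$, and they agree at $p_1=p_2=p$. Any other choice with $p_1\ge p_2$ has $p_1>p$ or $p_2<p$. Hence
\[
\beta(d)=a(1-d)^{-1/p},
\]
and no exponents other than $p$ attain this value.

For instance, take $p=3$ and $d=1/4$. If $a=0.9$, then $\beta(d)\approx0.991$ and the system is $d$-robust, although the exponents $2$ and $\infty$ give at best $1.039$. If $a=0.95$, then $\beta(d)\approx1.046$ and arbitrarily small variations destabilize it, although the two diagonal blocks have thresholds of about $0.977$ and $0.95$. Were the scalar block to drive the other one, the exponents $(\infty,2)$ would be allowed and this system would be $d$-robust.

\medskip
\noindent{\bf The constant in (H).} Let $n=2^k-1$ with $k\ge2$. Define signs $s_1,\dots,s_{n-1}$ by starting with the empty sequence and repeatedly replacing $s$ by $(s,1,-1,s^{\rm rev})$, where $s^{\rm rev}$ is $s$ reversed. For $c>0$ consider
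\[
\dot x(t)=C_1\dot x(t-\gamma_1(t))+C_2\dot x(t-\gamma_2(t))-x(t)+w(t),
\]
where
\[
C_1=c\sum_{j<n}e_je_{j+1}^T,\qquad C_2=c\sum_{j<n}s_je_{j+1}e_j^T .
\]
This is a known doubling construction for nilpotent tridiagonal matrices. Expanding along the middle row shows that each step replaces the characteristic polynomial $\chi(\lambda)$ of $z_1C_1+z_2C_2$ by $\lambda\chi(\lambda)^2$, since the two other terms cancel. So $N(s)=C_1e^{-sH_1}+C_2e^{-sH_2}$ is nilpotent, and the nominal transfer function is $\sum_{j<n}s^jN(s)^j/(s+1)^{j+1}$. For all constant delays the system is BIBO-stable and its only pole is $-1$.

The family is irreducible, because the invariant subspaces of $C_1$ are the spans of $e_1,\dots,e_j$, and $C_2$ preserves no nontrivial one. No cancellation occurs within a product $C_\omega$, so $\rho_\infty$ is the spectral radius of the tridiagonal matrix with zero diagonal and off-diagonal entries $c$, namely $\kappa=2c\cos(\pi/2^k)$.

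For $p<\infty$ put $u_j=\sin(j\pi/2^k)e_j$, with $u_0=u_{n+1}=0$. Taking $\xi_1=u_{j+1}$ and $\xi_2=\pm u_{j-1}$ in \eqref{eq:kras} gives
\[
\kappa^p\phi(u_j)\le r^p\big(\phi_1(u_{j+1})+\phi_2(u_{j-1})\big).
\]
Summing over $j$ shows that $\rho_p\ge\kappa$. Hence $\beta(d)=2c\cos(\pi/2^k)$ for every $d$, whereas $\|C_1\|+\|C_2\|=2c$. The constant $1$ in (H), which suffices by Theorem~\ref{thm:suff}, therefore cannot be increased, even for systems that are stable for all constant delays and for variations as small and as slow as we please.

\end{document}
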